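\documentclass[a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathcal P_2}
\newcommand{\F}{\mathscr F}
\newcommand{\J}{\mathscr J}
\newcommand{\dd}{\mathsf d}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\prox}{prox}

\title{Geodesic Convexity Does Not Suffice for the Cyclic Proximal Point
Algorithm in Wasserstein Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
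This paper shows that the cyclic proximal point algorithm in the Wasserstein
space over $\R^d$, $d\ge2$, can fail for two geodesically convex functionals
which have the same domain, are Lipschitz continuous on it and share a
minimizer. The domain consists of the centered planar Gaussians. For step
sizes $\tau_k\in(0,1]$ with $\tau_{k+1}\ge\tau_k/2$ and initial measures close
to $\delta_0$, the iterates approach a nontrivial cycle if the step sizes are
constant, and a measure which is not a minimizer if they tend to zero. With
three such functionals on a compact domain and unit step size, the algorithm
can reproduce any $C^2$ self-map of a cube. Variants with unequal domains are
convex along generalized geodesics based in their own domains. They show that
two convergence theorems of B\"erd\"ellima and Steidl need an additional
assumption.
\end{abstract}

\section{Introduction}

The cyclic proximal point algorithm minimizes a sum of convex functions by
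applying the proximal mappings of the summands in turn. Its convergence is
well understood in Euclidean spaces \cite{Bertsekas} and in Hadamard spaces
\cite{Bacak}, where convexity along geodesics is the only kind of convexity
required. In Wasserstein spaces one usually assumes the stronger convexity
along generalized geodesics \cite{AGS}. Under this assumption, Naldi and
Savar\'e \cite{NS} proved narrow convergence of the proximal point algorithm
for one functional. B\"erd\"ellima and Steidl \cite{BS} introduced quasi
$\alpha$-firmly nonexpansive mappings in Wasserstein spaces and stated two
convergence theorems for the cyclic algorithm. The first concerns functionals
with a common minimizer and fixed step sizes, the second Lipschitz functionals
and diminishing step sizes.

In this paper, we show that for $d\ge2$ neither theorem extends to
geodesically convex functionals, even if a common minimizer and Lipschitz
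continuity on a common domain are assumed together. We construct two such
functionals on the centered planar Gaussians. If $\tau_k\in(0,1]$,
$\tau_{k+1}\ge\tau_k/2$ and the initial measure is close to $\delta_0$, then
the iterates of the $k$-th cycle stay within distance $7\tau_k$ of $\delta_0$,
away from all minimizers. This covers $\tau_k=(k+1)^{-a}$ for every
$a\in[0,1]$, so the error is not a bias that disappears with the step size.
The Lie--Trotter formula for proximal mappings fails for the same pair.

For unit step size we prove much more. The cyclic proximal iteration of any
$N\ge2$ \emph{nonconvex} $C^2$ functions on a cube can be embedded into that
of $N$ geodesically convex Lipschitz functionals with a common compact domain
and a common minimizer. With $N=3$ this yields every $C^2$ self-map of a cube,
including chaotic ones. With $N=2$ it does not.

Restricting our functionals to suitable flat subsets makes them convex along
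generalized geodesics in the sense of \cite{AGS,BS}, where the base lies in
the domain. The restrictions are counterexamples to Theorems 6.1 and 6.2 as
stated in the preprint \cite{BS}. The proofs there apply an inequality at
iterates which may lie outside the closure of the relevant domain. This
objection disappears if the domains coincide or if all base measures are
allowed.

Let us describe the closest earlier work. Di Marino, Farinelli and Naldi
\cite[Example 1.4, Remark 1.7]{DFN} showed that bases in the domain and
arbitrary bases lead to different notions of convexity, and that under the
former a single projection can be multivalued and discontinuous. If arbitrary
bases are allowed, proximal mappings are nonexpansive by a recent theorem of
Cherf et al.\ \cite{Cherf}, which rules out chaotic behavior. Cl\'ement and
Maas \cite{CM} proved a Trotter formula under a discrete variational
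inequality for the proximal mappings. Ohta and P\'alfia \cite{OP} proved
convergence of a cyclic method for Lipschitz convex functions on Alexandrov
spaces. Under a lower curvature bound they replaced proximal steps, which they
found hard to control, by explicit gradient steps. Our first example lives on
a nonnegatively curved three-dimensional cone with boundary and shows that
proximal steps can indeed fail. Lytchak and Petrunin \cite{LP} found three
convex sets in a Hadamard space whose cyclic projections are not
asymptotically regular, but such sets cannot have a common point. Our tools
are classical: the cone structure of the Gaussians \cite{Takatsu},
convexification by an exponential, gluing by maxima, and exact penalization by
a distance function \cite{Clarke}.

The paper is organized as follows. Section~\ref{sec:prelim} fixes the notation
and describes the cone of planar Gaussians. In Section~\ref{sec:convex}, we
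extend convex functions from flat sectors to the whole cone.
Section~\ref{sec:cppa} contains the example with two functionals, and
Section~\ref{sec:dynamics} the embedding of arbitrary dynamics.

\section{Preliminaries}\label{sec:prelim}

We refer to \cite{AGS} for standard facts on the Wasserstein space
$(\PP(\R^d),W_2)$. Throughout, $d\ge2$, and we identify $\R^2$ with
$\R^2\times\{0\}\subseteq\R^d$.

A functional $\F:\PP(\R^d)\to(-\infty,+\infty]$ with domain
$D(\F)=\{\F<\infty\}$ is \emph{geodesically convex} if any two points of
$D(\F)$ are joined by a constant speed geodesic along which $\F$ is convex. As
in \cite{AGS,BS}, it is \emph{convex along generalized geodesics} if for all
$\nu_0,\nu_1,\nu_2\in D(\F)$ there are random vectors $X_j\sim\nu_j$ such that
$(X_0,X_1)$ and $(X_0,X_2)$ are optimal couplings and
\[
\F\big(\law((1-t)X_1+tX_2)\big)\le(1-t)\F(\nu_1)+t\F(\nu_2),\qquad t\in[0,1].
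\]
We regard the proximal mapping as set-valued,
\[
\J^{\F}_\tau(\mu):=\argmin_{\nu\in\PP(\R^d)}
\Big\{\F(\nu)+\frac1{2\tau}W_2^2(\mu,\nu)\Big\},\qquad\tau>0 .
\]
The following immediate consequence of the definition will be used repeatedly:
\begin{equation}\label{eq:compare}
\widetilde\F\ge\F\ \text{ and }\ \widetilde\F=\F\text{ on }
\J^\F_\tau(\mu)\ne\emptyset
\quad\Longrightarrow\quad \J^{\widetilde\F}_\tau(\mu)=\J^\F_\tau(\mu).
\end{equation}
The \emph{cyclic proximal point algorithm} for $\F=\sum_{i=1}^N\F_i$ reads
\begin{equation}\label{eq:alg}
\mu_{kN+i}\in\J^{\F_i}_{\tau_k}(\mu_{kN+i-1}),
\qquad i=1,\dots,N,\quad k=0,1,\dots
\end{equation}
Let the $\F_i$ be proper, lower semicontinuous (lsc), coercive and convex
along generalized geodesics, and let $\mu_0\in\overline{D(\F)}$. Coercivity is
meant in the sense of \cite[(2.4.10)]{AGS} and holds for functionals that are
bounded from below. Theorems 6.1 and 6.2 of \cite{BS} assert that
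\eqref{eq:alg} then converges narrowly to a minimizer of $\F$ in the following
two cases, respectively:
\begin{enumerate}[(A)]
\item the $\F_i$ have a common minimizer and the step size is constant;
\item each $\F_i$ is Lipschitz on $D(\F_i)$, $\sum_k\tau_k=\infty$ and
$\sum_k\tau_k^2<\infty$.
\end{enumerate}

Our examples are built on a cone over a hemisphere. Let
\[
S:=\{p\in\R^3:\|p\|=1,\ p_3\ge0\},\qquad
\theta(p,q):=\tfrac12\arccos\langle p,q\rangle ,
\]
and $S^\circ:=\{p\in S:p_3>0\}$. Let $C$ be the set $[0,\infty)\times S$ with
$\{0\}\times S$ collapsed to an apex $o$, equipped with the metric
\[
\dd^2\big((r,p),(s,q)\big):=r^2+s^2-2rs\cos\theta(p,q).
\]
We write $B_R:=\{(r,p)\in C:r\le R\}$. Products carry the $\ell^2$ product
metric, again denoted by $\dd$.

An \emph{arc} is a nontrivial minimizing great circle arc contained in $S$.
For an arc $I$, polar coordinates identify the \emph{sector}
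$C_I:=\{(r,p):p\in I\}$ isometrically with a convex planar sector of opening
at most $\pi/2$. A \emph{segment} is an affinely parametrized straight segment
in some sector. Segments are geodesics, and any two points of $C$ are joined
by one. In a product of a cube and copies of $C$, a segment is a tuple of
segments. We call a function on such a space \emph{convex} if it is convex
along all segments.

The formula
\[
\Sigma(r,p):=\frac{r^2}2\begin{pmatrix}1+p_1&p_2\\p_2&1-p_1\end{pmatrix}
\]
defines a bijection from $C$ onto the positive semidefinite $2\times2$
matrices. Let $Z$ be either a standard Gaussian vector in $\R^2$ or uniformly
distributed on the centered disc of radius $2$. In both cases its law is
orthogonally invariant with covariance $\Id$. For $w\in C$, put
$\sigma_w:=\law(\Sigma(w)^{1/2}Z)$. The next lemma is a reformulation of
well-known facts, see \cite{Gelbrich,Takatsu}.

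\begin{lemma}\label{l:cone}
The map $w\mapsto\sigma_w$ is an isometric embedding of $C$ into $\PP(\R^2)$.
If $I\subset S^\circ$ is an arc and $w^0,w^1,w^2\in C_I$, then the image of
the segment from $w^1$ to $w^2$ is a generalized geodesic with base
$\sigma_{w^0}$.
\end{lemma}

\begin{proof}
Let $\Sigma=\Sigma(r,p)$, $\Sigma'=\Sigma(s,q)$ and
$M=\Sigma^{1/2}\Sigma'\Sigma^{1/2}$. If $\Sigma$ is invertible, then the
positive semidefinite matrix $T=\Sigma^{-1/2}M^{1/2}\Sigma^{-1/2}$ pushes
$\sigma_{(r,p)}$ forward to $\sigma_{(s,q)}$ and is therefore optimal. This
gives $W_2^2=r^2+s^2-2\tr M^{1/2}$, which extends to singular $\Sigma$ by
continuity. The first claim follows from
\[
(\tr M^{1/2})^2=\tr(\Sigma\Sigma')+2\sqrt{\det\Sigma\det\Sigma'}
=\tfrac12r^2s^2(1+\langle p,q\rangle)=r^2s^2\cos^2\theta(p,q).
\]

Now let $p,q$ be the endpoints of $I$, let $X\sim\sigma_{(1,p)}$, and let $T$
be the positive definite optimal map to $\sigma_{(1,q)}$. Since $X$ has a
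density, $t\mapsto\law((1-t)X+tTX)$ is the only geodesic between these two
measures, so it is the image of the segment. By scaling, the point
$\alpha\cdot(1,p)+\beta\cdot(1,q)$ of the planar sector, $\alpha,\beta\ge0$,
is mapped to the law of $(\alpha\Id+\beta T)X$. Let $A_0,A_1,A_2$ be the
matrices of this form belonging to $w^0,w^1,w^2$. Either $A_0=0$, or
$A_jA_0^{-1}$ is symmetric and positive semidefinite. Hence $(A_0X,A_jX)$ is
optimal for $j=1,2$, and the laws of $((1-t)A_1+tA_2)X$ trace the segment.
\end{proof}

\begin{lemma}\label{l:product}
For $m\in\mathbb N$ and $R>0$, there is an isometric embedding
$E:B_R^m\to\PP(\R^2)$ with the following property. If
$I_1,\dots,I_m\subset S^\circ$ are arcs and
$w^0,w^1,w^2\in B_R^m\cap\prod_jC_{I_j}$, then the image of the segment from
$w^1$ to $w^2$ is a generalized geodesic with base $E(w^0)$.
\end{lemma}

\begin{proof}
Take $Z$ uniform on the disc, $\varrho:=2\sqrt mR$, and points
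$z_1,\dots,z_m\in\R^2$ with mutual distances larger than $4\varrho$. Set
\[
E(w):=\frac1m\sum_{j=1}^m\law\big(z_j+\sqrt m\,\Sigma(w_j)^{1/2}Z\big).
\]
The $j$-th summand is supported in the disc of radius $\varrho$ about $z_j$.
Suppose that an optimal plan between $E(w)$ and $E(w')$ moves mass between
different discs. Each disc has mass $1/m$ under both measures, so mass is
moved along a cycle of discs. Thus the support of the plan contains cyclically
indexed pairs $(x_l,y_l)$ with $\|x_l-y_l\|>2\varrho\ge\|x_{l+1}-y_l\|$, which
contradicts cyclical monotonicity. Hence the transport problem splits, and
Lemma~\ref{l:cone} gives $W_2^2(E(w),E(w'))=\sum_j\dd^2(w_j,w_j')$. For the
last claim, use the couplings from Lemma~\ref{l:cone} in each disc.
\end{proof}

A Lipschitz convex function on $C$, or on a closed subset of $B_R^m$ that
contains the segments between its points, can be transferred by these
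embeddings and extended by $+\infty$. The result is a proper, lsc and
geodesically convex functional on $\PP(\R^d)$.

\section{Convex functions on the cone}\label{sec:convex}

In positive curvature, the distance to a convex set is in general not convex.
In this section, we construct a substitute which can serve as an exact penalty.

A prime denotes differentiation along a great circle parametrized by
$\theta$-length, so that $\|p'\|=2$ and $p''=-4p$. We call a Lipschitz
function $h$ on an open subset of $S$ \emph{admissible} if $h''+h\ge0$, in the
sense of distributions, along every arc in this subset. This says that
$(r,p)\mapsto rh(p)$ is convex on the corresponding sectors. Admissibility is
a local property and is preserved by positive multiples and finite maxima. If
$h$ is admissible on $S$, then $rh(p)$ is convex on $C$. It is also Lipschitz,
because $\dd((r,p),(s,q))$ dominates both $|r-s|$ and
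$\frac2\pi\min\{r,s\}\theta(p,q)$.

\begin{lemma}\label{l:separate}
Let $I\subset S^\circ$ be an arc and $U\subseteq S^\circ$ an open neighborhood
of $I$. Then there is an admissible function $g$ on $S$ with $g<0$ on $I$ and
$g>0$ on $S\setminus U$.
\end{lemma}

\begin{proof}
Choose $b>0$ with $p_3>2b$ on $I$, and let $g_0(p):=2b-p_3$. Then $g_0>-1$ on
$S$ and $g_0<0$ on $I$. Since $g_0''+g_0=2b+3p_3>0$, the function $g_0$ is
admissible on $S$.

The central projection $\zeta(p):=(p_1,p_2)/p_3$ is a diffeomorphism from
$S^\circ$ onto $\R^2$ with a $1$-Lipschitz inverse for the Euclidean norms,
and $\zeta(I)$ is a straight segment. Taking a thin ellipse around this
segment, we find a quadratic polynomial $\Theta$ with $\nabla^2\Theta\ge\Id$,
$\Theta<0$ on $\zeta(I)$ and $\{\Theta\le0\}\subset\zeta(U)$. Let
$v:=\Theta\circ\zeta$. From $p''=-4p$ we get $\zeta''=-2(p_3'/p_3)\zeta'$.
Moreover, $\|\zeta'\|\ge2$. Hence, on $\{p_3\ge b\}$,
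\[
v''=\langle\nabla^2\Theta\,\zeta',\zeta'\rangle-2\frac{p_3'}{p_3}v'
\ge4-\frac4b|v'|.
\]
With $\lambda:=1+b^{-2}$ and $u:=e^{\lambda v}-1$, it follows that
\[
u''=\lambda e^{\lambda v}\big(v''+\lambda(v')^2\big)
\ge e^{\lambda v}(4\lambda-4b^{-2})=4(u+1).
\]
Thus $u$ is admissible on $\{p_3>b,\ u>-\frac12\}$. Choose $\Lambda\ge1$ with
$\Lambda b>\max_{\{p_3\ge b\}}u$ and define
\[
g:=\max\{u,\tfrac12g_0,\Lambda g_0\}\ \text{ on }\{p_3\ge b\},\qquad
g:=\Lambda g_0\ \text{ on }\{p_3\le b\}.
\]
Near $\{p_3=b\}$ we have $g=\Lambda g_0$. Near a point with $u\le-\frac12$,
the entry $u$ can be omitted from the maximum, since $\frac12g_0>-\frac12$.
Therefore $g$ is admissible on $S$. On $I$ all three entries are negative.
Outside of $U$, either $p_3\ge b$ and $u>0$, or $p_3<b$ and $g_0>0$.
\end{proof}

Given an arc $I$, we fix for each $p\in S$ a nearest point $\bar p\in I$. For
$w=(r,p)$ we put $\bar w:=(r,\bar p)$. Note that
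$\dd(w,\bar w)\le r\theta(p,\bar p)$.

\begin{proposition}\label{p:extend}
Let $I\subset S^\circ$ be an arc, $\ell$ a linear function on the planar
sector $C_I$, and $K>0$. Then there is an admissible function $h$ on $S$ with
$h(p)=1+\ell(1,p)$ for $p\in I$ and
\begin{equation}\label{eq:penalty}
h(p)\ge h(\bar p)+K\theta(p,\bar p)\qquad\text{for all }p\in S.
\end{equation}
Consequently, $H(r,p):=rh(p)$ is Lipschitz and convex on $C$, equals $r+\ell$
on $C_I$, and satisfies $H(w)\ge H(\bar w)+K\dd(w,\bar w)$.
\end{proposition}

\begin{proof}
Extend $1+\ell(1,\cdot)$ from $I$ to a smooth function $f_0$ on the sphere.
Let $\mathbf n\in\R^3$ be a unit normal to the plane spanned by $I$, and let
$f(p):=f_0(p)+M\langle p,\mathbf n\rangle^2$. At a point $p\in I$, along any
great circle through $p$, we have
\[
f''+f=(f_0''+f_0)+2M\langle p',\mathbf n\rangle^2 .
\]
The bracket depends continuously on $(p,p')$ and equals $1$ if
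$\langle p',\mathbf n\rangle=0$. By compactness, the right-hand side is
positive for all these $(p,p')$ once $M$ is large. Hence there are
$\varepsilon>0$ and an open neighborhood $U_0\subseteq S^\circ$ of $I$ on
which $f''+f\ge\varepsilon$ along all great circles.

Let $P$ be the Euclidean distance to the convex cone
$\{tq:t\ge0,\ q\in I\}\subset\R^3$. It is convex and positively homogeneous,
so $P''+4P\ge0$. Moreover,
\[
P(p)=\sin\min\{2\theta(p,\bar p),\tfrac\pi2\}\ge\tfrac2\pi\theta(p,\bar p),
\qquad p\in S.
\]
Put $K':=\frac\pi2(K+\Lip f)$, where the Lipschitz constant refers to
$\theta$. Then $u:=f+K'P$ has the required values on $I$ and satisfies
\eqref{eq:penalty}. Since $u''+u\ge\varepsilon-3K'P$ on $U_0$, it is
admissible on the neighborhood $U:=\{p\in U_0:3K'P(p)<\varepsilon\}$ of $I$.

Let $g$ be given by Lemma~\ref{l:separate}. As $I$ and $S\setminus U$ are
compact, there is $\Lambda>0$ with $\Lambda g<u$ on $I$ and $\Lambda g>u$ on
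$S\setminus U$. The function $h:=\max\{u,\Lambda g\}$ is admissible on $U$ and
equals $\Lambda g$ near $S\setminus U$, so it is admissible on $S$. Finally,
$h\ge u$ with equality on $I$, which gives \eqref{eq:penalty}.
\end{proof}

\begin{corollary}\label{c:extend}
Let $Q=[0,1]^n$, let $I_1,\dots,I_m\subset S^\circ$ be arcs, and regard
$Y:=Q\times\prod_jC_{I_j}$ as a convex subset of $\R^{n+2m}$. Let
$\psi:\R^{n+2m}\to\R$ be Lipschitz and convex, and let $K>0$. Then there is a
Lipschitz convex function $G$ on $Q\times C^m$ such that
\[
G=\psi+\sum_{j=1}^mr_j\ \text{ on }Y,\qquad
G(w)\ge G(\bar w)+K\dd(w,\bar w)\ \text{ for all }w.
\]
Here $w=(\xi,w_1,\dots,w_m)$, $\bar w=(\xi,\bar w_1,\dots,\bar w_m)$, and
$r_j$ is the radius of $w_j$.
\end{corollary}

\begin{proof}
Write $\psi$ as a supremum of affine functions $a(\xi)+\sum_j\ell_j(w_j)$ with
uniformly bounded slopes, where the $\ell_j$ are linear. For each $j$, all
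occurring $\ell_j$ are convex combinations of four fixed linear functions.
Apply Proposition~\ref{p:extend} to these four, and let $H_{j,\ell_j}$ be the
corresponding convex combination of their extensions. The functions
$a(\xi)+\sum_jH_{j,\ell_j}(w_j)$ are convex and uniformly Lipschitz, and they
satisfy the asserted inequality. Their supremum $G$ equals $\psi+\sum_jr_j$ on
$Y$. In particular, it is finite and inherits these properties.
\end{proof}

\section{Cyclic proximal point algorithm with two functionals}\label{sec:cppa}

In this section $Z$ is Gaussian. We identify $C$ with the set of centered,
possibly degenerate, Gaussian measures on $\R^2$, so that $o=\delta_0$.
Functions on $C$ are extended by $+\infty$.

Consider three vertices of a regular tetrahedron,
\[
x_j:=\Big(\tfrac{2\sqrt2}3\cos\tfrac{2\pi j}3,\
\tfrac{2\sqrt2}3\sin\tfrac{2\pi j}3,\ \tfrac13\Big)\in S^\circ,\qquad j=1,2,3.
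\]
For $i\ne j$ we have $\langle x_i,x_j\rangle=-\frac13$, that is,
$\cos\theta(x_i,x_j)=c:=1/\sqrt3$. For $i=1,2$, let $I_i$ be the arc from
$x_i$ to $x_3$. Every $p\in I_i$ has the form $\alpha x_i+\beta x_3$ with
$\alpha,\beta\ge0$ and $\alpha+\beta\ge1$. If $\{i,j\}=\{1,2\}$, this gives
$\langle p,x_j\rangle\le-\frac13$, and therefore
\begin{equation}\label{eq:obtuse}
\theta(p,x_j)\ge\theta(x_i,x_j)\qquad\text{for all }p\in I_i .
\end{equation}
So although the two arcs meet at $x_3$, each of $x_1,x_2$ is a nearest point
to the other on its own arc. This is the source of the failure.

For $K\ge1$ and $i=1,2$, Proposition~\ref{p:extend} provides an admissible
function $h_i$ with
\[
h_i(p)=1-2\cos\theta(p,x_i)+\tfrac1{10}\sin\theta(p,x_i)\qquad(p\in I_i)
\]
which satisfies \eqref{eq:penalty} for $I_i$. Set $H_i(r,p):=rh_i(p)$. We have
\begin{equation}\label{eq:values}
h_i(x_i)=-1,\qquad
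h_i(x_3)=1-\tfrac2{\sqrt3}+\tfrac1{10}\sqrt{\tfrac23}<-\tfrac1{14},
\end{equation}
and, for all $p\in S$,
\begin{equation}\label{eq:growth}
h_i(p)\ge-1+\tfrac1{20}\theta(\bar p,x_i)+K\theta(p,\bar p)
\ge-1+\tfrac1{20}\theta(p,x_i).
\end{equation}

\begin{lemma}\label{l:step}
Let $i,j\in\{1,2\}$ and $\tau>0$.
\begin{enumerate}[(i)]
\item If $\mu=(\rho,x_j)$ with $0\le\rho\le(K-1)\tau$, then
$\J_\tau^{H_i}(\mu)=\{(\rho',x_i)\}$, where $\rho'=c\rho+\tau$ for $j\ne i$
and $\rho'=\rho+\tau$ for $j=i$.
\item If $\mu\in\PP(\R^d)$ and $\rho:=W_2(\mu,\delta_0)\le\tau/40$, then
$\J_\tau^{H_i}(\mu)=\{(\rho',x_i)\}$ for some $\rho'\in[\tau,\rho+\tau]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\kappa(p)$ be the maximum of $\mathbb E\langle X,Y\rangle$ over all
couplings of $X\sim\mu$ and $Y\sim\sigma_{(1,p)}$. The independent coupling
and the Cauchy--Schwarz inequality give $0\le\kappa\le\rho$. By gluing
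couplings,
\[
|\kappa(p)-\kappa(q)|\le\rho\,W_2(\sigma_{(1,p)},\sigma_{(1,q)})
\le\rho\,\theta(p,q).
\]
With $\omega:=\kappa-\tau h_i$ we have
\begin{equation}\label{eq:objective}
2\tau H_i(r,p)+W_2^2(\mu,\sigma_{(r,p)})=\rho^2+r^2-2r\omega(p).
\end{equation}
We claim that
\begin{equation}\label{eq:gap}
\omega(p)\le\omega(x_i)-\tfrac\tau{40}\theta(p,x_i)\qquad\text{for all }p\in S.
\end{equation}
In case (ii), this follows from the Lipschitz bound for $\kappa$ and
\eqref{eq:growth}. In case (i), we have $\kappa=\rho\cos\theta(\cdot,x_j)$, so
$\kappa(\bar p)\le\kappa(x_i)$. This is trivial for $j=i$ and is
\eqref{eq:obtuse} for $j\ne i$. Together with \eqref{eq:growth}, it yields
\[
\omega(p)\le\omega(x_i)-\tfrac\tau{20}\theta(\bar p,x_i)
-(K\tau-\rho)\theta(p,\bar p),
\]
and \eqref{eq:gap} follows from $K\tau-\rho\ge\tau$. Since
$\omega(x_i)=\kappa(x_i)+\tau>0$, the only minimizer of \eqref{eq:objective}
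is $(r,p)=(\kappa(x_i)+\tau,x_i)$.
\end{proof}

\begin{thm}\label{th:two}
Let $d\ge2$, $K=12$ and $\F_i:=\max\{H_i,-10\}$ for $i=1,2$. These functionals
are lsc, bounded from below and geodesically convex on $\PP(\R^d)$. They are
Lipschitz on their common domain $C$ and have a common minimizer. Suppose that
\begin{equation}\label{eq:steps}
0<\tau_k\le1,\quad\tau_{k+1}\ge\tau_k/2\quad(k\ge0),\qquad
W_2(\mu_0,\delta_0)\le\tau_0/40 .
\end{equation}
Then the iterates \eqref{eq:alg} are uniquely determined and satisfy
\begin{equation}\label{eq:trap}
W_2(\mu_{2k+i},\delta_0)\le7\tau_k\qquad(k\ge0,\ i=1,2).
\end{equation}
Moreover, with $\F=\F_1+\F_2$, the following holds.
\begin{enumerate}[(i)]
\item $\F(\mu_n)\ge\min\F+6$ for all $n\ge1$.
\item If $(\tau_k)$ is constant, then $(\mu_{2k+1})$ and $(\mu_{2k+2})$
converge in $W_2$ to two different measures. In particular, $(\mu_n)$ does not
converge narrowly.
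\item If $\tau_k\to0$, then $\mu_n\to\delta_0$ in $W_2$, whereas
$\F(\delta_0)=\min\F+20$.
\end{enumerate}
\end{thm}

\begin{proof}
The $\F_i$ are Lipschitz and convex on $C$. By \eqref{eq:values}, both attain
their lower bound $-10$ at $(140,x_3)$. Hence $\min\F=-20$.

We first run the algorithm with $H_i$ in place of $\F_i$. By
Lemma~\ref{l:step}(ii), $\mu_1=(\rho_1,x_1)$ with $\rho_1\le7\tau_0$. Suppose
that $\mu_{2k+1}=(\rho_{2k+1},x_1)$ with $\rho_{2k+1}\le7\tau_k$. Then
Lemma~\ref{l:step}(i) gives $\mu_{2k+2}=(\rho_{2k+2},x_2)$ with
\[
\rho_{2k+2}=c\rho_{2k+1}+\tau_k\le5.1\,\tau_k\le10.2\,\tau_{k+1}.
\]
As $10.2\le K-1$, the lemma applies again and gives
$\mu_{2k+3}=(\rho_{2k+3},x_1)$ with
\[
\rho_{2k+3}=c\rho_{2k+2}+\tau_{k+1}\le(10.2\,c+1)\tau_{k+1}\le7\tau_{k+1}.
\]
This proves uniqueness and \eqref{eq:trap}. Since $h_1,h_2\ge-1$, both $H_1$
and $H_2$ are at least $-7$ at every $\mu_n$, $n\ge1$. By \eqref{eq:compare},
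the $\F_i$ therefore produce the same iterates, and (i) holds. If
$\tau_k=\tau$ for all $k$, then $\rho_n\to\tau/(1-c)>0$, which gives (ii).
Finally, (iii) follows from \eqref{eq:trap} and $\F(\delta_0)=0$.
\end{proof}

For $\tau\le1$, the composition $\J^{\F_2}_\tau\circ\J^{\F_1}_\tau$ fixes the
measure $(\tau/(1-c),x_2)$, which is fixed by neither factor. For quasi
$\alpha$-firmly nonexpansive mappings with a common fixed point, this is
impossible by \cite[Lemma 4.7]{BS}.

\begin{remark}
Strong convexity does not restore convergence. Construct $h_3$ like $h_1$,
with the roles of $x_1$ and $x_3$ exchanged. The function
$V(r,p):=\frac12r^2+140\,rh_3(p)$ is strongly convex along segments, and its
only minimizer is $(140,x_3)$. The same is then true of $\F_i+\varepsilon V$
for $i=1,2$ and $\varepsilon>0$. These functionals are Lipschitz on bounded
subsets of $C$. Adding $\varepsilon V$ replaces $r^2$ in \eqref{eq:objective}
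by $(1+\varepsilon\tau)r^2$, and $\omega$ by $\omega-140\varepsilon\tau h_3$.
Let $140\varepsilon\Lip h_3<\frac1{40}$ and
$140\varepsilon\max|h_3|\le\frac1{100}$. By \eqref{eq:gap}, the minimizer is
still unique and lies on the ray over $x_i$, with radius at most
$\kappa(x_i)+1.01\,\tau$. The induction above goes through with this bound, so
\eqref{eq:steps} still implies \eqref{eq:trap}.
\end{remark}

The same pair violates the Lie--Trotter formula: the split and the unsplit
minimizing movement schemes stay apart as the step size tends to zero.

\begin{corollary}\label{c:trotter}
Let $\F_1,\F_2$ be as in Theorem~\ref{th:two}, $t\in(0,1]$ and
$n\in\mathbb N$. Then $(\J^{\F_2}_{t/n}\circ\J^{\F_1}_{t/n})^n(\delta_0)$ has
distance at most $7t/n$ from $\delta_0$. The set
$(\J^{\F_1+\F_2}_{t/n})^n(\delta_0)$ is nonempty, and all its elements have
distance at least $t/7$ from $\delta_0$.
\end{corollary}

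\begin{proof}
The first claim is \eqref{eq:trap}. Let $\tau=t/n$ and $b:=-\min_S(h_1+h_2)$.
By \eqref{eq:values} and \eqref{eq:growth}, $\frac17<b\le2$. Use
\eqref{eq:objective} with $H_1+H_2$ in place of $H_i$. The proximal points of
$\delta_0$ are the points $(\tau b,p_*)$, where $p_*$ minimizes $h_1+h_2$. For
$\rho>0$, the only proximal point of $(\rho,p_*)$ is $(\rho+\tau b,p_*)$. After
$n$ steps we reach $(tb,p_*)$. All radii are at most $2$, so by
\eqref{eq:compare} the iterates for $\F_1+\F_2$ are the same.
\end{proof}

Next, we give up the common domain in exchange for convexity along generalized
geodesics.

\begin{corollary}\label{c:literal}
Let $\widetilde\F_i:=\F_i$ on $C_{I_i}$ and $\widetilde\F_i:=+\infty$
elsewhere, $i=1,2$. These functionals are proper, lsc, bounded from below,
convex along generalized geodesics and Lipschitz on their domains. They have a
common minimizer, and $\delta_0$ belongs to both domains. For $\mu_0=\delta_0$,
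assertion (A) fails with $\tau_k=1$, and assertion (B) fails with
$\tau_k=1/(k+1)$.
\end{corollary}

\begin{proof}
Convexity along generalized geodesics follows from Lemma~\ref{l:cone}. Both
sectors are closed and contain the ray over $x_3$, hence $\delta_0$ and
$(140,x_3)$. The iterate $\mu_{2k+i}$ of Theorem~\ref{th:two} lies in
$C_{I_i}$. By \eqref{eq:compare}, the restriction does not change the
iterates, so parts (ii) and (iii) of that theorem apply.
\end{proof}

\begin{remark}
The proofs in \cite{BS} rest on the inequality
\[
W_2^2(\mu^+,\nu)\le W_2^2(\mu,\nu)-W_2^2(\mu,\mu^+)
+2\tau\big(\F_i(\nu)-\F_i(\mu^+)\big),\qquad\mu^+\in\J^{\F_i}_\tau(\mu),
\]
which \cite[Theorem 4.1.2]{AGS} provides for $\mu\in\overline{D(\F_i)}$. The
assumption $D(\F)\subseteq D(\F_i)$ made in \cite{BS} always holds and does
not place the preceding iterate in $\overline{D(\F_i)}$. If the domains
coincide, the inequality is available at every step. Theorem~\ref{th:two}
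shows that even then convexity along generalized geodesics cannot be replaced
by geodesic convexity.
\end{remark}

\section{Embedding arbitrary dynamics}\label{sec:dynamics}

From now on the step size is $1$. Let $Q=[0,1]^n$. For $\Psi\in C^2(Q)$, not
necessarily convex, we write
\[
\prox_\Psi(\xi):=\argmin_{\eta\in Q}
\big\{\Psi(\eta)+\tfrac12\|\eta-\xi\|^2\big\}.
\]

\begin{thm}\label{th:simulate}
Let $N\ge2$ and $\Psi_1,\dots,\Psi_N\in C^2(Q)$. Then there are a compact set
$D\subset\PP(\R^2)$, geodesically convex functionals $\F_1,\dots,\F_N$ with
domain $D$, and bi-Lipschitz embeddings $\Phi_1,\dots,\Phi_N:Q\to D$ with the
following properties. The $\F_i$ are Lipschitz on $D$ and have a common
minimizer. No set $\Phi_i(Q)$ contains a minimizer of $\sum_j\F_j$. With
$\Phi_0:=\Phi_N$,
\begin{equation}\label{eq:conj}
\J_1^{\F_i}\big(\Phi_{i-1}(\xi)\big)=\Phi_i\big(\prox_{\Psi_i}(\xi)\big)
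\qquad\text{for all }\xi\in Q,\ i=1,\dots,N.
\end{equation}
\end{thm}

The idea is to let the squared distance supply the nonconvex part of $\Psi_i$.
A copy of the example from Section~\ref{sec:cppa} then adds a common minimizer
which the iterates never approach.

\begin{proof}
\emph{Step 1: Concavity of the squared distance.}
Choose an orthonormal basis $e_1,e_2,e_3$ of $\R^3$ contained in $S^\circ$.
Let $I$ and $I'$ be the arcs from $e_1$ to $e_2$ and from $e_1$ to $e_3$. In
Cartesian coordinates, $C_I=\{(\alpha,\beta):0\le\beta\le\alpha\}$. For
$t\in[0,1]$, let $\gamma(t)\in C_I$ be the point with Cartesian coordinates
$(1,t)$. Its radius is $s(t)=\sqrt{1+t^2}$. For $R\ge2$, let
$a:=(R,e_3)\in C_{I'}$. Since $\theta(p,e_3)=\pi/4$ for all $p\in I$, we have
\[
\varphi(t):=s(t)+\tfrac12\dd^2(\gamma(t),a)
=\tfrac12(1+t^2+R^2)-\big(\tfrac R{\sqrt2}-1\big)s(t).
\]
As $s''\ge2^{-3/2}$ on $[0,1]$, the second derivative of $\varphi$ tends to
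$-\infty$ uniformly as $R\to\infty$. Let $\mathcal N$ be the set of indices
$i$ for which $\Psi_i$ is not convex. Fix $R$ so large that all the functions
\[
\psi_i(\eta):=\Psi_i(\eta)-\sum_{l=1}^n\varphi(\eta_l)\quad(i\in\mathcal N),
\qquad\psi_i:=\Psi_i\quad(i\notin\mathcal N)
\]
are convex on $Q$.

\emph{Step 2: Reproducing $\prox_{\Psi_i}$.}
Take $m=n|\mathcal N|$ copies of $C$, indexed by
$(j,l)\in\mathcal N\times\{1,\dots,n\}$. Let $X:=Q\times B_R^m$, and let
$\Delta$ be its diameter. For $i=1,\dots,N$, let $Y_i\subseteq Q\times C^m$ be
the product of $Q$ with $C_I$ in the positions $(i,l)$ and $C_{I'}$ in all
other positions. Let $A_i(\eta)\in Y_i\cap X$ be the point with first
component $\eta$, with $\gamma(\eta_l)$ in position $(i,l)$, and with $a$ in
all other positions. For $i\notin\mathcal N$ there are no positions $(i,l)$.
Regarding $Y_i$ as a subset of $\R^{n+2m}$, the map $A_i:Q\to Y_i$ is affine
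and does not decrease distances.

Fix $K_1>\max_i\Lip\psi_i+\sqrt m+\Delta$. The function
\[
\hat\psi_i(w):=\min_{\eta\in Q}\{\psi_i(\eta)+K_1\|w-A_i(\eta)\|\},
\qquad w\in\R^{n+2m},
\]
is Lipschitz and convex, and $\hat\psi_i\circ A_i=\psi_i$. Let $G_i$ be given
by Corollary~\ref{c:extend} for $Y_i$, $\hat\psi_i$ and $K_1$. For $v\in X$,
consider
\[
\mathcal E(w):=G_i(w)+\tfrac12\dd^2(v,w),\qquad w\in X.
\]
The second term is $\Delta$-Lipschitz on $X$, and $\bar w\in X$. Hence
$\mathcal E(\bar w)<\mathcal E(w)$ unless $w\in Y_i$. If $w\in Y_i\cap X$ and
$\eta$ attains the minimum defining $\hat\psi_i(w)$, then
\[
\mathcal E(w)\ge\mathcal E(A_i(\eta))+(K_1-\sqrt m-\Delta)\|w-A_i(\eta)\|,
\]
because the sum of the radii is $\sqrt m$-Lipschitz. So all minimizers of
$\mathcal E$ on the compact set $X$ lie in $A_i(Q)$.

Now suppose that $v$ has first component $\xi$ and equals $a$ in all positions
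$(i,l)$. By the definitions of $\varphi$ and $\psi_i$,
\[
\mathcal E(A_i(\eta))=\Psi_i(\eta)+\tfrac12\|\eta-\xi\|^2+\text{const},
\]
where the constant does not depend on $\eta$. Therefore
\begin{equation}\label{eq:first}
\argmin_{w\in X}\big\{G_i(w)+\tfrac12\dd^2(v,w)\big\}
=A_i\big(\prox_{\Psi_i}(\xi)\big).
\end{equation}
Since $N\ge2$, this applies to $v=A_{i-1}(\xi)$, where $A_0:=A_N$.

\emph{Step 3: Adding a common minimizer.}
Let $\iota(1)=1$ and $\iota(i)=2$ for $i\ge2$. Define
\[
\rho_0:=\tfrac32(c+N-1),\quad\rho_1:=c\rho_0+1,\quad\rho_2:=c\rho_1+1,\quad
\rho_i:=\rho_{i-1}+1\quad(3\le i\le N).
\]
Then $\rho_N=\frac13\rho_0+c+N-1=\rho_0$. Put $y_i:=(\rho_i,x_{\iota(i)})$ for
$i=1,\dots,N$, and $y_0:=y_N$. Take $H_1,H_2$ from Section~\ref{sec:cppa} with
$K:=1+\max_i\rho_i$. By Lemma~\ref{l:step}(i),
\begin{equation}\label{eq:second}
\argmin_{y\in C}\big\{H_{\iota(i)}(y)+\tfrac12\dd^2(y_{i-1},y)\big\}=\{y_i\}.
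\end{equation}
Let $M:=\max_i\max_X|G_i|$, $L:=M+K$ and $R':=14(L+M)$, and define
\[
D:=X\times B_{R'},\qquad
\F_i(w,y):=\max\{G_i(w)+H_{\iota(i)}(y),-L\},\qquad
\Phi_i(\xi):=(A_i(\xi),y_i).
\]
The $\F_i$ are Lipschitz and convex on $D$. By \eqref{eq:values}, they all
equal $-L$ whenever $y=(R',x_3)$, so they have a common minimizer. If $y$ has
radius at most $K-1$, then $G_j(w)+H_{\iota(j)}(y)>-L$ for all $j$. Hence
$\Phi_i(Q)$ contains no minimizer of $\sum_j\F_j$. Without the truncation at
$-L$, the proximal problem splits into \eqref{eq:first} and \eqref{eq:second}.
Together with \eqref{eq:compare}, this proves \eqref{eq:conj}.

Finally, identify each factor $[0,1]$ of $Q$ with
$\{(r,e_1):0\le r\le1\}\subset C_I$. Then $D$ is a compact subset of
$B_{\max\{R,R'\}}^{n+m+1}$ which contains the segments between its points, and
Lemma~\ref{l:product} transfers everything to $\PP(\R^2)$.
\end{proof}

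\begin{corollary}\label{c:universal}
Let $f:[0,1]^{n_0}\to[0,1]^{n_0}$ be of class $C^2$.
\begin{enumerate}[(i)]
\item There are three geodesically convex functionals $\F_1,\F_2,\F_3$ with a
common minimizer, Lipschitz on a common compact domain $D\subset\PP(\R^2)$,
and a bi-Lipschitz embedding $\Phi:[0,1]^{n_0}\to D$ such that
\[
\J_1^{\F_3}\circ\J_1^{\F_2}\circ\J_1^{\F_1}\big(\Phi(u)\big)=\{\Phi(f(u))\}
\qquad\text{for all }u,
\]
where each of the three proximal problems has exactly one solution.
\item There are three proper, lsc functionals with a common minimizer, bounded
from below and convex along generalized geodesics, with the following
property. For every $u$, there is a measure $\mu_0$ in the intersection of
their domains such that the iterates \eqref{eq:alg} with $\tau_k=1$ are unique
and $W_2(\mu_{3k},\Phi(f^k(u)))\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Let $n=3n_0$, write $\eta=(\eta^1,\eta^2,\eta^3)$ with
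$\eta^j\in[0,1]^{n_0}$, and let $\mathbf 1=(1,\dots,1)$. Define
\begin{align*}
\Psi_1(\eta)&:=\tfrac12\|\eta^1-\eta^2\|^2+2\langle\mathbf 1,\eta^3\rangle,\\
\Psi_2(\eta)&:=\tfrac12\|\eta^3-f(\eta^2)\|^2-\tfrac12\|\eta^3\|^2
-\tfrac13\|\eta^2\|^2+2\langle\mathbf 1,\eta^1\rangle,\\
\Psi_3(\eta)&:=\tfrac12\|\eta^1-\eta^3\|^2-\tfrac12\|\eta^1\|^2
+2\langle\mathbf 1,\eta^2\rangle.
\end{align*}
We claim that the three proximal steps have the unique results
\[
(u,0,u)\ \mapsto\ (\tfrac23u,\tfrac13u,0)\ \mapsto\ (0,u,f(u))\ \mapsto\
(f(u),0,f(u)).
\]
Indeed, in each step the linear term forces its block to vanish. Up to
constants, the remaining objectives are
\begin{gather*}
\tfrac12\|\eta^1-\eta^2\|^2+\tfrac12\|\eta^1-u\|^2+\tfrac12\|\eta^2\|^2,\\
\tfrac12\|\eta^3-f(\eta^2)\|^2+\tfrac16\|\eta^2-u\|^2,\qquad
\tfrac12\|\eta^1-\eta^3\|^2+\tfrac12\|\eta^3-f(u)\|^2 ,
\end{gather*}
which proves the claim. Now apply Theorem~\ref{th:simulate} and set
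$\Phi(u):=\Phi_3(u,0,u)$.

(ii) With the notation of the previous proof, restrict $\F_i$ to
$D_i:=D\cap(Y_i\times C_{I_{\iota(i)}})$. By Lemma~\ref{l:product}, the
restrictions are convex along generalized geodesics. Let
$v:=((u,0,u),o,\dots,o)\in X$. Every $D_i$ contains the common minimizer
$(v,(R',x_3))$ and the point $\mu_0:=(v,o)$.

Consider first the iterates for the functions $G_i+H_{\iota(i)}$ on $D$. Since
$\Psi_1$ is convex, there are no positions $(1,l)$, so \eqref{eq:first} applies
to $v$ in the first step. Hence, from the first step on, the $X$-components of
the iterates agree with those of the orbit of $\Phi(u)$. By
Lemma~\ref{l:step}(i) and induction, the last component of $\mu_{3k+i}$ lies
on the ray over $x_{\iota(i)}$ and has radius at most $\rho_i$, because these
radii obey the same increasing recursion as the $\rho_i$, started from $0$.
After $k$ cycles the radius is $(1-3^{-k})\rho_0$. In particular,
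$\mu_{3k+i}\in D_i$, and the truncation at $-L$ is inactive at this point. By
\eqref{eq:compare}, the restricted functionals produce the same iterates. Thus
$W_2(\mu_{3k},\Phi(f^k(u)))=3^{-k}\rho_0$ for $k\ge1$.
\end{proof}

For the logistic map $f(u)=4u(1-u)$, one cycle of the algorithm in (i) has
periodic points of every period and topological entropy $\log2$ on
$\Phi([0,1])$.

\begin{remark}
The number three in Corollary~\ref{c:universal}(i) cannot be reduced. For two
functionals and a constant step size $\tau$, the algorithm minimizes
\[
\F_1(\mu)+\F_2(\nu)+\frac1{2\tau}W_2^2(\mu,\nu)
\]
alternately in $\mu$ and $\nu$. Along an orbit with unique proximal points,
this quantity decreases strictly whenever one of the variables changes. Hence
every periodic orbit of $\J_\tau^{\F_2}\circ\J_\tau^{\F_1}$ with unique
proximal points is a fixed point, and not even $f(u)=1-u$ can be embedded.
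\end{remark}

\end{document}
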